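# Minimax Rates of Leave-One-Out Model Averaging for Imbalanced Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Liao, Xu and Yang (2026) averaged cost-sensitive support vector machines with leave-one-out weights. When the oracle hinge loss is proportional to the minority probability, their bound on the relative regret is $d\sqrt{\log p/m}$, for $p$ covariates, models of dimension at most $d$, and $m$ expected minority observations. We show that the dimension can be removed from this rate. Under sub-Gaussian tails and local curvature, the same weights attain $\sqrt{\log K/m}$ over $K$ models, for $d$ up to $\sqrt m$ apart from a logarithm. No weight choice has a better worst-case rate. Asymptotic optimality holds throughout the range $d+\log K=o(m)$, however slowly $m$ diverges, and nested models admit the rate $d/m$. The main step is a uniform bound on the effect of deleting observations from a hinge-loss fit, which requires no penalty.

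*Key words and phrases:* Asymptotic optimality, Imbalanced data, Leave-one-out stability, Minimax rate, Model averaging.

## 1. Introduction

### 1.1 Imbalanced Classification Problems

When one class is rare, a classifier can have a small error rate while ignoring that class. The cost-sensitive support vector machine (CSSVM) of Veropoulos et al. (1999) counters this by down-weighting the majority. With $n$ observations and minority probability $\pi$, the relevant sample size is $m=n\pi$. Aghbalou et al. (2023) obtained error bounds on this scale for balanced empirical risk minimization.

### 1.2 Model Averaging

Model averaging combines fits that use different covariates. Hansen and Racine (2012) proved asymptotic optimality of leave-one-out weights for least squares. More recently, Peng (2025) gave nonasymptotic bounds for Mallows weights, and Wan et al. (2025) did so for cross-validated weights in high dimensions.

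For support vector machines with balanced classes, Zou et al. (2023) established optimality of multifold weights. The arXiv version of their paper allows $d=O(n^\kappa)$ with $\kappa<1/5$ and fewer than $n$ models. Liu et al. (2026) allow $\kappa<1/4$ for a smoothed hinge loss.

The closest work is Chen et al. (2026). Let $L_n(\hat w)$ be the out-of-sample loss of their leave-one-out average and $\xi_n$ that of the best average. Their Theorem 2 states that
$$
\frac{L_n(\hat w)}{\xi_n}=1+O_p\left(\frac1{\xi_n}\sqrt{\frac{\pi d^2\log p}{n}}\right).\tag{1.1}
$$
For $\xi_n\asymp\pi$, this yields optimality when $d^2\log p=o(m)$. They also assume $m/\log^2n\to\infty$ and place further restrictions on $d$ and $K$.

For a fixed list of predictors, optimal aggregation rates do not involve the dimensions of the predictors (Tsybakov, 2003; Lecué, 2007). Two difficulties prevent a direct use of that theory. The candidates, the weights and the oracle all depend on one sample, and each validation fold contains a single point. Also, stability bounds based on a strongly convex penalty (Bousquet and Elisseeff, 2002) are unavailable, because the intercept is unpenalized and the penalty may vanish.

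We make three contributions, described here for the class-balancing cost and bounded sub-Gaussian constants. First, deleting an observation moves every candidate fit by $O_p\{(d+\log K)/m\}$, up to a logarithm. This is the square of the order of the estimation error. Second, the remainder in (1.1) improves to $\sqrt{(d+\log K)/m}$, and further to $\sqrt{\log K/m}$ when $d=O(\sqrt m/\log^{3/2}m)$. A lower bound shows that the latter rate is minimax. Third, we obtain faster rates for nested models and for losses that are curved between models.

Section 2 defines the procedure and Section 3 states the results. Section 4 treats screening, Section 5 verifies the conditions for Gaussian classes, and Section 6 concludes. The proofs are in the Supplementary Material that follows.

## 2. Model Setup and Model Averaging

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X=(1,\tilde X^{\mathrm T})^{\mathrm T}\in\mathbb R^{p+1}$ and $Y\in\{-1,1\}$. Their law may depend on $n$. We assume that $\pi=P(Y=1)\le1/2$ and $m=n\pi\to\infty$.

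### 2.1 Cost-sensitive Support Vector Machine

Fix a nonrandom cost $\bar C_n\in(0,1]$ and a nonrandom penalty $\lambda_n\ge0$. Put $\psi_i=1$ if $y_i=1$ and $\psi_i=\bar C_n$ otherwise, and let $z_i=y_ix_i$. For $\beta=(\beta_0,\tilde\beta^{\mathrm T})^{\mathrm T}$, define
$$
\ell_i(\beta)=\psi_i(1-z_i^{\mathrm T}\beta)_+,\qquad L(\beta)=E\ell_i(\beta).
$$
The CSSVM objective without the observations in a set $A$ is
$$
F^{-A}(\beta)=\sum_{i\notin A}\ell_i(\beta)+\frac{\lambda_n}2\|\tilde\beta\|^2 .
$$
We omit the superscript when $A$ is empty and write $-i$ when $A=\{i\}$. Let
$$
\rho=E\psi_i,\qquad v=E\psi_i^2,\qquad N=n\rho .
$$
Then $m\le nv\le N$. The costs used by Chen et al. (2026) satisfy $\bar C_n^2=O(\pi)$, so that $v\asymp\pi$. The *class-balancing cost* $\bar C_n=\pi/(1-\pi)$ gives $N=2m$.

### 2.2 Model Averaging for CSSVM

There are $K\ge2$ nonrandom candidate models. Model $k$ is a coordinate subspace $V_k\subseteq\mathbb R^{p+1}$ that includes the intercept and has dimension at most $d$, where $d\ge2$. Let $\hat\beta_k^{-A}$ be the minimizer of $F^{-A}$ over $V_k$ with least Euclidean norm. It exists because the objective is convex, piecewise quadratic and bounded below.

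For $w$ in the unit simplex $\mathcal W\subset\mathbb R^K$, put $\hat\beta^{-A}(w)=\sum_kw_k\hat\beta_k^{-A}$. The weights of Chen et al. (2026) are
$$
\hat w\in\arg\min_{w\in\mathcal W}SCV_n(w),\qquad SCV_n(w)=\sum_{i=1}^n\ell_i\{\hat\beta^{-i}(w)\}.
$$
The out-of-sample loss, the oracle loss and the training loss are
$$
L_n(w)=L\{\hat\beta(w)\},\qquad \xi_n=\min_{w\in\mathcal W}L_n(w),\qquad T_n(w)=\sum_{i=1}^n\ell_i\{\hat\beta(w)\}.
$$

## 3. Theoretical Properties

Write $D=d+\log K$ and $\Lambda=\log(N/D)$. Define the class-conditional sub-Gaussian seminorm
$$
|u|_*=\max_{y=\pm1}\sup_{q\ge1}q^{-1/2}\{E(|X^{\mathrm T}u|^q\mid Y=y)\}^{1/q}.
$$
For convex $f$, let $J_f(\beta,\beta')=f(\beta)+f(\beta')-2f\{(\beta+\beta')/2\}\ge0$. If $\beta'$ minimizes $f$ on a convex set containing $\beta$, then
$$
f(\beta)-f(\beta')\ge J_f(\beta,\beta').\tag{3.1}
$$
The letters $c$ and $C$ denote positive constants that do not depend on $n$.

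**Condition 1.** $D\le m$, and $|u|_*\le\sigma\|u\|$ for all $u\in\bigcup_kV_k$, where $\sigma\ge1$ may depend on $n$.

**Condition 2.** The function $L(\beta)+\lambda_n\|\tilde\beta\|^2/(2n)$ has a minimizer $\beta_k^*$ on each $V_k$. There are a constant $a>0$ and radii $\epsilon_n\le1$, with $\sigma^2D=o(N\epsilon_n^2)$, such that for every $k$,
$$
J_L(\beta,\beta')\ge a\rho\|\beta-\beta'\|^2\quad\text{on } B_k=\{\beta\in V_k:\|\beta-\beta_k^*\|\le\epsilon_n\}.
$$

Condition 1 permits unbounded covariates. Bounded coordinates, as assumed by Chen et al. (2026), always give $\sigma\le C\sqrt d$. The inequality in Condition 2 holds if the Hessian of $L$ within $V_k$ is at least $4a\rho I$ on $B_k$. Condition 2 implies $\Lambda\to\infty$.

**Remark 1.** Chen et al. (2026) bound the Hessian at one point, whereas we require curvature on a ball, which may shrink. In this respect our assumption is stronger. In scale it is weaker, and the factor $\rho$ matters. Their bounded-density Condition 3 makes the intercept entry of the Hessian $O(\rho)$, and their Condition 7 gives $\rho\to0$ when $\pi\to0$. Read literally, the constant lower bound in their Condition 4 therefore excludes $\pi\to0$. Section 5 shows that our conditions can hold at every degree of imbalance.

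**Theorem 1.** *Under Conditions 1 and 2, with $r_n=\sigma\sqrt{nvD}/N$,*
$$
\max_{|A|\le1}\max_k\|\hat\beta_k^{-A}-\beta_k^*\|=O_p(r_n),\tag{3.2}
$$
$$
\max_i\max_k\|\hat\beta_k^{-i}-\hat\beta_k\|=O_p(\sigma D\Lambda^{3/2}/N).\tag{3.3}
$$

The proof of (3.3) also allows whole blocks of observations to be deleted. This leads to the following bound on the weight choice criterion.

**Lemma 1.** *For every sample and every $w\in\mathcal W$,*
$$
0\le SCV_n(w)-T_n(w)\le\Omega_n:=\max_k\sum_{i=1}^n\psi_i|z_i^{\mathrm T}(\hat\beta_k-\hat\beta_k^{-i})|.
$$
*Under Conditions 1 and 2, $\Omega_n=O_p(\sigma^2D\Lambda^{3/2}\sqrt{\log K})$.*

Our main result follows. Put $R=\max(1,\max_k|\beta_k^*|_*)$.

**Theorem 2.** *Under Conditions 1 and 2,*
$$
L_n(\hat w)-\xi_n=O_p\left(R\sqrt{\frac{v\log K}{n}}+\sigma^2\min\left\{\sqrt{\frac{vD}{n}},\ \frac{D\Lambda^{3/2}\sqrt{\log K}}{n}\right\}\right).\tag{3.4}
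$$
*Suppose also that $\sigma+R=O(1)$, $\bar C_n^2=O(\pi)$ and $\pi/\xi_n=O_p(1)$. Then*
$$
\frac{L_n(\hat w)}{\xi_n}=1+O_p\left(\sqrt{\frac{d+\log K}{m}}\right).\tag{3.5}
$$
*If in addition $d\Lambda^{3/2}=O(\sqrt m)$, then*
$$
\frac{L_n(\hat w)}{\xi_n}=1+O_p\left(\sqrt{\frac{\log K}{m}}\right).\tag{3.6}
$$

To compare with (1.1), take the class-balancing cost and let $K$ and $p$ be polynomial in $m$. At $d=m^{0.4}$, the remainder falls from $m^{-0.1}\sqrt{\log m}$ to $m^{-1/2}\sqrt{\log m}$. At $d=m^{0.9}$, the remainder in (1.1) diverges while that in (3.5) vanishes.

These gains use bounded $\sigma$ and $R$. In the most collinear case allowed by Chen et al. (2026), $\sigma^2$ and $R$ have order $d$. Then (3.4) recovers their rate, provided $\log K=O(\log p)$ and $D\Lambda^{3/2}=O(\sqrt m)$.

The next theorem shows that no weight choice improves on (3.6). It concerns the same fitted candidates and the same random oracle.

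**Theorem 3.** *Let $\log K=o(m)$, $\lambda_n=0$ and $\bar C_n=\pi/(1-\pi)$. Let $p=K$, and let model $k$ contain the intercept and $X_k$. There are laws $P_1,\dots,P_K$ with minority probability $\pi$, satisfying all assumptions of Theorem 2 with absolute constants, such that every data-dependent $\tilde w\in\mathcal W$ obeys*
$$
\max_jP_j\left\{\frac{L_n(\tilde w)}{\xi_n}\ge1+\frac1{20}\sqrt{\frac{\log K}{m}}\right\}\ge1-K^{-1/4}-o(1).
$$

Additional structure gives faster rates. Part (i) below does not use Conditions 1 and 2.

**Theorem 4.** *(i) Suppose that $V_k\subseteq V_K$ for all $k$ and that $\beta^\dagger$ minimizes $L$ on $V_K$. Let $X_{(K)}$ be the projection of $X$ on $V_K$, and put*
$$
\Gamma^2=\max_yE(\|X_{(K)}\|^2\mid Y=y)+\lambda_n^2\|\beta^\dagger\|^2/N .
$$
*Assume that $L(\beta)-L(\beta^\dagger)\ge a\rho\|\beta-\beta^\dagger\|^2$ for $\beta\in V_K$ within distance $\epsilon_n$ of $\beta^\dagger$, where $\Gamma^2=o(N\epsilon_n^2)$. Then $L_n(\hat w)-\xi_n=O_p(\Gamma^2/n)$.*

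*(ii) Assume Conditions 1 and 2, $\sigma+\max_k\|\beta_k^*\|=O(1)$ and $K\Lambda\le N$. If $J_L(\beta,\beta')\ge a\rho|\beta-\beta'|_*^2$ on the convex hull of $\bigcup_kB_k$, then*
$$
L_n(\hat w)-\xi_n=O_p\{(K\Lambda+D\Lambda^{3/2}\sqrt{\log K})/n\}.
$$

The boundedness and penalty assumptions of Chen et al. (2026) give $\Gamma^2=O(d\log p)$. For nested models with $\xi_n\asymp\pi$, part (i) thus replaces $d\sqrt{\log p/m}$ by $d\log p/m$, with no bound on $\sigma$. If $\lambda_n=O(\sqrt m)$, the rate is $d/m$.

## 4. Implementation

The estimator is that of Chen et al. (2026), with ties between CSSVM solutions resolved by least norm. Their linear program for the weights applies unchanged.

Candidates are often screened on the same data. Suppose that $\mathcal W$ is replaced, in both $\hat w$ and $\xi_n$, by a data-dependent face of the simplex. Then (3.4) remains valid with the second entry of the minimum, where $K$ counts all models that screening could return. The reason is that inequality (C.2) below uses only the fact that $\hat w$ has no larger criterion value than the oracle.

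## 5. A Gaussian Example

Let $\tilde X\mid Y=y\sim N(y\mu,\Sigma)$, where $\|\mu\|\le C$ and the eigenvalues of $\Sigma$ lie in $[c,C]$. Suppose that the projection $\mu_{(k)}$ of $\mu$ on the covariates of each model has norm at least $c$. Use the class-balancing cost and any $\lambda_n\le Cm$, and let $D=o(m)$. With $\tilde Z\sim N(\mu,\Sigma)$,
$$
L(\beta)/\pi=\sum_{y=\pm1}E(1-y\beta_0-\tilde Z^{\mathrm T}\tilde\beta)_+ .
$$
We have $|u|_*\le C\|u\|$ for all $u$, so $L/\pi$ is $C$-Lipschitz. Since $P(\tilde Z^{\mathrm T}\tilde\beta\le-\|\tilde\beta\|)\ge c$, we also have $L(\beta)\ge c\pi(1+\|\beta\|)$. Hence the $\beta_k^*$ exist and $\xi_n\ge c\pi$.

Evaluate the penalized population objective at $(0,s\mu_{(k)})$ for a small constant $s$, using $(1-x)_+\le1-x+x^2$. This gives $L(\beta_k^*)\le(2-2c_0)\pi$ for a constant $c_0>0$. The convex set $\mathcal S=\{L\le(2-c_0)\pi\}$ therefore contains every $B_k$, with a fixed radius. On $\mathcal S$ we have $\|\beta\|\le C$, and also $\|\tilde\beta\|\ge c$ because $L(\beta_0,0)\ge2\pi$.

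For $\beta\in\mathcal S$, the density $g$ of $\tilde Z^{\mathrm T}\tilde\beta$ is thus bounded below at $1\pm\beta_0$. Write $u=(u_0,s\tilde\beta+u_\perp)$ with $u_\perp^{\mathrm T}\Sigma\tilde\beta=0$. Conditioning on $\tilde Z^{\mathrm T}\tilde\beta$ shows that the second derivative of $L/\pi$ in direction $u$ is
$$
\sum_{y=\pm1}g(1-y\beta_0)\left[u_\perp^{\mathrm T}\Sigma u_\perp+\{y(u_0-s\beta_0)+s+\mu^{\mathrm T}u_\perp\}^2\right].
$$
This is at least $c\{\|u_\perp\|^2+(u_0-s\beta_0)^2+(s+\mu^{\mathrm T}u_\perp)^2\}\ge c'\|u\|^2$.

Conditions 1 and 2 and the curvature assumption of Theorem 4(ii) follow, with $\sigma$, $R$ and $\max_k\|\beta_k^*\|$ bounded. No relation between $\pi$ and $n$ is needed beyond $D=o(n\pi)$.

## 6. Conclusion

Leave-one-out averaging of CSSVMs attains the minimax aggregation rate on the minority scale for dimensions up to $\sqrt m$, apart from a logarithm. It remains asymptotically optimal when $d+\log K=o(m)$. We have not determined the exact rate for $\sqrt m\ll d\ll m$, and we do not claim that Theorem 4 is sharp. Some restriction on $d$ in (3.6) may be necessary: Pintelas (2026) conjectures an $n^{-1/3}$ leave-one-out error for quantile regression with $d\asymp n$. Costs estimated from the data are not covered.

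## Supplementary Material

Throughout, $n$ is sufficiently large.

### A. Preliminary Inequalities

Let $\varepsilon_i$ be independent random signs, and put
$$
S_A=\sum_{i\in A}\varepsilon_i\psi_iz_i,\qquad G_A(\beta)=\sum_{i\in A}\{\ell_i(\beta)-L(\beta)\}.
$$
We omit the subscript for the full sample. Let $U$ be the convex hull of the unit balls of $V_1,\dots,V_K$, so that $|u|_*\le\sigma$ on $U$. Write $\beta^*(w)=\sum_kw_k\beta_k^*$.

Suppose that each $\varphi_i$ is 1-Lipschitz, vanishes at zero and depends only on observation $i$. For a nonrandom bounded set $\mathcal U$ and $q\ge1$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$
\Big\|\sup_{u\in\mathcal U}\Big|\sum_{i\in A}\{\varphi_i(\psi_iz_i^{\mathrm T}u)-E\varphi_i(\psi_iz_i^{\mathrm T}u)\}\Big|\Big\|_{L_q}\le4\Big\|\sup_{u\in\mathcal U}|S_A^{\mathrm T}u|\Big\|_{L_q}.\tag{A.1}
$$
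This applies to $G_A(\beta+u)-G_A(\beta)$ for nonrandom $\beta$, and to $\varphi_i(t)=|t|$.

Given the labels, $S_A^{\mathrm T}u$ is a sum of independent symmetric sub-Gaussian variables. Its conditional $L_q$ norm is at most $C|u|_*(q\sum_A\psi_i^2)^{1/2}$. Since $\psi_i\le1$, we have $E\exp(\sum_A\psi_i^2)\le e^{2v|A|}$. Hence
$$
\|S_A^{\mathrm T}u\|_{L_q}\le C|u|_*\sqrt{q(v|A|+q)},\qquad q\ge2.\tag{A.2}
$$
The $L_q$ norm of a maximum of $M$ variables is at most $M^{1/q}$ times their largest $L_q$ norm. Apply this to $1/2$-nets of the unit spheres of the $V_k$, which have at most $K5^d$ points in total. It follows that
$$
\Big\|\sup_{u\in U}|S_A^{\mathrm T}u|\Big\|_{L_q}\le C\sigma\sqrt{q(v|A|+q)},\qquad q\ge D.\tag{A.3}
$$
We also use the following fact. If a convex function is strictly larger everywhere on a sphere than at its center, then all its minimizers lie inside the sphere.

### B. Proofs of Theorem 1 and Lemma 1

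**Proof of (3.2).** Fix $t\ge1$ and let $r=tr_n\le\epsilon_n$. With suprema over $u\in V_k$, $\|u\|\le r$, define
$$
\Delta_k=\sup_u|G(\beta_k^*+u)-G(\beta_k^*)|+\max_i\sup_u\psi_i|z_i^{\mathrm T}u|.
$$
By Jensen's inequality, the second term is at most $E_\varepsilon\sup_u|S^{\mathrm T}u|$. Thus (A.1) and (A.3), with $q=D\le nv$, give $\|\Delta_k\|_{L_D}\le CrNr_n$. As $K^{1/D}\le e$, we obtain $E\max_k\Delta_k\le CrNr_n$.

For $\|u\|=r$ and $|A|\le1$, Condition 2 and (3.1) give
$$
F^{-A}(\beta_k^*+u)-F^{-A}(\beta_k^*)\ge aNr^2-\Delta_k .
$$
With probability at least $1-C/t$, the right side is positive for every $k$. This proves (3.2). $\square$

**Proof of (3.3).** Put $W=D\Lambda=o(N)$. Partition $\{1,\dots,n\}$ into nonrandom blocks with sizes between $\lceil W/\rho\rceil$ and $2\lceil W/\rho\rceil$. Each block $A$ satisfies $W\le\rho|A|\le4W$, and there are at most $e^\Lambda$ blocks. Set
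$$
\delta=C_1\sigma W\sqrt\Lambda/N,
$$
where $C_1\ge1$ will be chosen below. Constants in Steps 1 and 2 do not depend on $C_1$. Note that $\delta\ge\sigma e^{-\Lambda}$ and $\delta=o(\sigma\sqrt{D/N})=o(\epsilon_n)$.

*Step 1: Lipschitz constants of the blocks.* Let $\kappa_A=\sup_{u\in U}\sum_{i\in A}\psi_i|z_i^{\mathrm T}u|$, where $A$ is a block or the full sample. Each summand has mean at most $\rho\sigma$. With $q=\rho|A|\ge W$, (A.1) and (A.3) give $\|\kappa_A\|_{L_q}\le C\sigma q$. By Markov's inequality, there is a constant $C_0$ such that
$$
\kappa_A\le C_0\sigma\rho|A|\quad\text{for all these } A,\tag{B.1}
$$
except with probability $(e^\Lambda+1)e^{-D\Lambda}=o(1)$.

*Step 2: Empirical curvature at scale $\delta$.* Only a lower tail is needed here, as in Mendelson (2015). Fix $\beta,\beta'\in B_k$ such that $u=\beta-\beta'$ has norm $\delta$. The variables $J_i=J_{\ell_i}(\beta,\beta')$ satisfy
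$$
0\le J_i\le\psi_i|z_i^{\mathrm T}u|,\qquad\theta:=EJ_i\ge a\rho\delta^2 .
$$
Split according to whether $|z_i^{\mathrm T}u|\le C\sigma\delta\sqrt\Lambda$. The sub-Gaussian tail bound gives
$$
EJ_i^2\le C\sigma\delta\sqrt\Lambda\,\theta+\rho\sigma^2\delta^2e^{-\Lambda}\le C'\sigma\delta\sqrt\Lambda\,\theta ,
$$
where the last step uses $\sigma e^{-\Lambda}\le\delta$. Since $J_i\ge0$, we have $Ee^{-sJ_i}\le\exp(-s\theta+s^2EJ_i^2/2)$ for $s>0$. Therefore
$$
P\Big(\sum_iJ_i\le n\theta/2\Big)\le\exp\Big(-\frac{n\theta^2}{8EJ_i^2}\Big)\le\exp\Big(-\frac{cN\delta}{\sigma\sqrt\Lambda}\Big)=e^{-cC_1W}.
$$

For each $k$, choose an $\eta$-net within the set of such pairs, where $\eta=a\delta^2/(16C_0\sigma)\ge ce^{-2\Lambda}$. Together the nets have at most $K(1+3/\eta)^{2d}\le e^{CW}$ elements. For $C_1$ large, $\sum_iJ_i\ge aN\delta^2/2$ at all of them with probability tending to one.

On (B.1), moving to a nearest net point changes $\sum_iJ_i$ by at most $4C_0\sigma N\eta=aN\delta^2/4$. The penalty is convex, so with probability tending to one,
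$$
J_F(\beta,\beta')\ge aN\delta^2/4\quad\text{for all }k\text{ and }\beta,\beta'\in B_k\text{ with }\|\beta-\beta'\|=\delta.\tag{B.2}
$$

*Step 3: Deletion.* By (3.2), with probability tending to one, the ball of radius $\delta$ about $\hat\beta_k$ in $V_k$ lies in $B_k$ for every $k$. Let $A$ be any subset of a block, and let $u\in V_k$ have norm $\delta$. By (3.1), (B.1) and (B.2),
$$
F^{-A}(\hat\beta_k+u)-F^{-A}(\hat\beta_k)\ge\frac{aN\delta^2}4-4C_0\sigma W\delta=\sigma W\delta\Big(\frac{aC_1\sqrt\Lambda}4-4C_0\Big)>0 .
$$
Consequently, with probability tending to one,
$$
\|\hat\beta_k^{-A}-\hat\beta_k\|\le\delta\quad\text{for all }k\text{ and all subsets }A\text{ of blocks}.\tag{B.3}
$$
Singletons give (3.3). $\square$

**Proof of Lemma 1.** The lower bound uses a comparison familiar from leave-one-out analyses of support vector machines (Vapnik and Chapelle, 2000). Put $b=\hat\beta_k$ and $b'=\hat\beta_k^{-i}$. Adding $F(b)\le F(b')$ and $F^{-i}(b')\le F^{-i}(b)$ gives
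$$
\ell_i(b)\le\ell_i(b').\tag{B.4}
$$
If $\ell_i(b')>0$, this implies $z_i^{\mathrm T}b'\le z_i^{\mathrm T}b$. If $\ell_i(b')=0$, both added inequalities are equalities. Then $b$ and $b'$ minimize both objectives, and the least-norm rule gives $b=b'$. In either case deletion does not increase the margin of observation $i$. Averaging margins over $k$ gives $SCV_n(w)\ge T_n(w)$. The upper bound by $\Omega_n$ follows from the Lipschitz property of the hinge.

To bound $\Omega_n$, we pass through the block-deleted fits. Block decompositions are also used for uniformly stable algorithms by Feldman and Vondrák (2019) and Bousquet et al. (2020). Let $A(i)$ be the block containing $i$, and write
$$
\hat\beta_k-\hat\beta_k^{-i}=(\hat\beta_k-\hat\beta_k^{-A(i)})+u_{ik},\qquad u_{ik}=\hat\beta_k^{-A(i)}-\hat\beta_k^{-i}.
$$
The first vector is the same for all $i$ in a block. The second does not involve observation $i$. On (B.1) and (B.3),
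$$
\Omega_n\le C_0\sigma N\delta+\max_kQ_k,\qquad Q_k=\sum_i\psi_i|z_i^{\mathrm T}u_{ik}|\,I(\|u_{ik}\|\le2\delta).
$$
Given all labels, $z_i$ is independent of $u_{ik}$. By Minkowski's inequality, the conditional $L_q$ norm of $Q_k$ is at most $2\sigma\delta\sqrt q\sum_i\psi_i$. Taking $q=2+\log K$ and then averaging over the labels gives $E\max_kQ_k\le C\sigma N\delta\sqrt{\log K}$. Since $N\delta=C_1\sigma D\Lambda^{3/2}$, the lemma follows. $\square$

### C. Proof of Theorem 2

Fix $t\ge1$ and put $r=tr_n$. Work on the event, of probability at least $1-C/t$, that the maximum in (3.2) is at most $r$. All $\hat\beta(w)$ and $\beta^*(w)$ then belong to the nonrandom set $\mathcal C=\operatorname{conv}\{\beta_1^*,\dots,\beta_K^*\}+rU$.

Let $H=\sup_{\beta\in\mathcal C}|G(\beta)-G(0)|$. Use (A.1), then (A.2) with $q=2+\log K$ and (A.3) with $q=D$. This gives
$$
EH\le4E\max_k|S^{\mathrm T}\beta_k^*|+4rE\sup_{u\in U}|S^{\mathrm T}u|\le CR\sqrt{nv\log K}+Ct\sigma^2D.\tag{C.1}
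$$

Let $w^\circ$ minimize $L_n$. By Lemma 1,
$$
T_n(\hat w)\le SCV_n(\hat w)\le SCV_n(w^\circ)\le T_n(w^\circ)+\Omega_n .
$$
Hence
$$
n\{L_n(\hat w)-\xi_n\}\le G\{\hat\beta(w^\circ)\}-G\{\hat\beta(\hat w)\}+\Omega_n\le2H+\Omega_n.\tag{C.2}
$$
Together with (C.1) and Lemma 1, this proves (3.4) with the second entry of the minimum.

For the first entry, let $w^*$ be a nonrandom minimizer of $L\{\beta^*(w)\}$. Since $|L(\beta+u)-L(\beta)|\le\rho|u|_*$, we have $\xi_n\ge L\{\beta^*(w^*)\}-\rho\sigma r$. Define
$$
Q=\sum_kw_k^*\sum_i\psi_i|z_i^{\mathrm T}(\hat\beta_k^{-i}-\beta_k^*)|\,I(\|\hat\beta_k^{-i}-\beta_k^*\|\le r).
$$
Independence gives $EQ\le N\sigma r$. On our event, $T_n(\hat w)\le SCV_n(w^*)\le\sum_i\ell_i\{\beta^*(w^*)\}+Q$. Thus
$$
n\{L_n(\hat w)-\xi_n\}\le2H+Q+N\sigma r .
$$
Now $N\sigma r=t\sigma^2\sqrt{nvD}$ and $D\le\sqrt{nvD}$, which completes the proof of (3.4).

Dividing by $\xi_n$ and using the first entry gives (3.5). For (3.6), use the first entry when $d\le\log K$. Otherwise $D\le2d$, and the second entry applies. $\square$

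### D. Proof of Theorem 3

Let $\gamma=\sqrt{\log K/m}\to0$. Under $P_j$, draw $Y$ and an independent fair coin.

- On heads, set $YX_k=\zeta$ for all $k$, where $\zeta$ is uniform on $[-1,2]$ and independent of $Y$.
- On tails, set $YX_k=\omega_k/2$, where the $\omega_k$ are independent signs given $Y$. They have mean zero, except that $E(\omega_j\mid Y=1)=\gamma$.

Let $\beta$ have nonnegative slopes with sum $b\in[3/4,5/4]$, and let $|\beta_0|\le1/4$. On tails every margin is below one. On heads, $E(\alpha-b\zeta)_+=(\alpha+b)^2/(6b)$ for $\alpha=1\pm\beta_0$. It follows that
$$
\frac{L(\beta)}\pi=\frac53+\phi(\beta_0,b)-\frac{\gamma\beta_j}4,\qquad\phi(\beta_0,b)=\frac{(1-b)^2+\beta_0^2}{6b}.\tag{D.1}
$$
The Hessian of $6\phi$ has first diagonal entry $2/b$ and determinant $4/b^4$, so it is uniformly positive definite on this rectangle. The intercept and slope of $\beta_k^*$ are $(0,1)$ for $k\ne j$, and $(0,(1-3\gamma/2)^{-1/2})$ for $k=j$. These local minimizers are global by convexity. Conditions 1 and 2 therefore hold with $d=2$, $\epsilon_n=1/8$, an absolute constant $a$, and $\sigma$ and $R$ bounded by absolute constants.

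By (3.2), all fitted intercepts are $O_p(\gamma)$ and all fitted slopes $\hat b_k$ are $1+O_p(\gamma)$, uniformly in $k$. By symmetry this is also uniform in $j$. Hence (D.1) applies to every $\hat\beta(w)$ with probability tending to one, and $\xi_n/\pi\to5/3$ in probability. Comparing $\tilde w$ with the weight concentrated on model $j$, and using $\phi\ge0$, gives
$$
\{L_n(\tilde w)-\xi_n\}/\pi\ge\gamma\hat b_j(1-\tilde w_j)/4-O_p(\gamma^2).
$$
Outside an event of probability $o(1)$, $\tilde w_j\le1/2$ thus implies $L_n(\tilde w)/\xi_n\ge1+\gamma/20$.

Let $P_0$ be the law with $\gamma=0$. The events $\{\tilde w_j>1/2\}$ are disjoint, so one has $P_0$-probability at most $1/K$. The likelihood ratio of the sample under $P_j$ relative to $P_0$ has second moment $(1+\pi\gamma^2/2)^n\le K^{1/2}$. For that $j$, the Cauchy–Schwarz inequality gives $P_j(\tilde w_j>1/2)\le K^{-1/4}$. $\square$

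### E. Proof of Theorem 4

**Part (i).** For fixed $t\ge1$, let $B(t)$ be the ball in $V_K$ with center $\beta^\dagger$ and radius $t\Gamma/\sqrt N$. For $|A|\le1$, put
$$
\Delta^{A}(t)=\sup_{\beta\in B(t)}|G_{A^c}(\beta)-G_{A^c}(\beta^\dagger)|.
$$
The projection of $S_{A^c}$ on $V_K$ has mean squared norm at most $N\Gamma^2$. Thus (A.1) gives $E\Delta^A(t)\le4t\Gamma^2$. On $B(t)$, the penalty is at least its value at $\beta^\dagger$ minus $t\Gamma^2$. On the boundary, $n\{L(\beta)-L(\beta^\dagger)\}\ge at^2\Gamma^2$. The argument for (3.2) now shows that $\hat\beta_K$ and all $\hat\beta_K^{-i}$ lie in $B(t)$ with probability at least $1-C/t$.

Let $b$ and $b_i$ be the least-norm minimizers of $F$ and $F^{-i}$ over $B(t)$. On the event just described, they equal the unconstrained fits. As in (B.4), $\Xi=\sum_i\{\ell_i(b_i)-\ell_i(b)\}$ is nonnegative. Moreover, $E\ell_i(b_i)=EL(b_i)$, and
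$$
(n-1)\{L(b_i)-L(\beta^\dagger)\}\le\Delta^{\{i\}}(t)+t\Gamma^2,\qquad\sum_i\{\ell_i(\beta^\dagger)-\ell_i(b)\}\le\Delta^\emptyset(t).
$$
Hence $E\Xi\le Ct\Gamma^2$.

Put $f(\beta)=\sum_i\{\ell_i(\beta)-\ell_i(\beta^\dagger)\}$. Compare $\hat w$ with the weight concentrated on model $K$. On the same event, the deterministic part of Lemma 1 gives $f\{\hat\beta(\hat w)\}\le f(b)+\Xi\le t\Gamma^2+\Xi$. Thus the positive part of $f\{\hat\beta(\hat w)\}$ is $O_p(\Gamma^2)$.

For fixed $s\ge1$, with probability at least $1-C/s$, we have $f\ge as^2\Gamma^2/2$ on the boundary of $B(s)$. Since $f$ is convex and $f(\beta^\dagger)=0$, the same bound holds on $V_K\setminus B(s)$. So $\hat\beta(\hat w)\in B(s)$ with probability arbitrarily close to one when $s$ is large. In that case,
$$
n\{L_n(\hat w)-L(\beta^\dagger)\}\le f\{\hat\beta(\hat w)\}+\Delta^\emptyset(s).
$$
Finally, $\xi_n\ge L(\beta^\dagger)$, and the claim follows.

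**Part (ii).** Put $r=\sqrt{D\Lambda/N}$ and $q=(K+D)\Lambda\le2N$. Choose an $r$-net $\mathcal N\subset\mathcal W$ in the $\ell_1$ norm, with $|\mathcal N|\le(1+2/r)^K\le e^q$.

By (3.2), $\max_k\|\hat\beta_k-\beta_k^*\|\le\min(r,\epsilon_n)$ with probability tending to one. Each $w$ then has a $w_0\in\mathcal N$ with $\hat\beta(w)-\beta^*(w_0)\in C_2rU$, for a constant $C_2$. By (A.1)–(A.3) and Markov's inequality, each of the bounds
$$
\sup_{u\in C_2rU}|G\{\beta^*(w_0)+u\}-G\{\beta^*(w_0)\}|\le Cr\sqrt{qN},
$$
$$
|G\{\beta^*(w_0)\}-G\{\beta^*(w_0')\}|\le C\sqrt{qN}\,|\beta^*(w_0)-\beta^*(w_0')|_*
$$
fails with probability at most $e^{-3q}$. They therefore hold for all $w_0,w_0'\in\mathcal N$ with probability tending to one.

Let $\mathcal E=n\{L_n(\hat w)-\xi_n\}$ and $h=|\hat\beta(\hat w)-\hat\beta(w^\circ)|_*$. Since $r\sqrt{qN}\le q$, the first inequality in (C.2) gives
$$
\mathcal E\le C\sqrt{qN}\,h+Cq+\Omega_n .
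$$
The point $\hat\beta(w^\circ)$ minimizes $L$ on the convex hull of the fits, so (3.1) gives $\mathcal E\ge aNh^2$. It follows that $\mathcal E\le Cq+2\Omega_n$, and Lemma 1 completes the proof. $\square$
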